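# The Optimal Complexity of Nuclear-norm Regularized Low-rank Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to an absolute constant, how many products of the gradient with a vector are needed to minimize a smooth convex loss plus $\lambda$ times the nuclear norm over large $n\times n$ matrices. If the gradient is $L$-Lipschitz and some solution has rank at most $r$ and Frobenius norm at most $R$, then accuracy $\epsilon$ costs $\Theta\big((L\tau^2/\epsilon)\sqrt{\lambda\tau/\epsilon}\,\log n\big)$ products, where $\tau=\sqrt rR$. The lower bound holds for all randomized algorithms, even for strongly convex losses with a nondegenerate solution of rank one. Thus neither the Burer-Monteiro decomposition nor momentum improves the worst-case exponent $3/2$, and identifying the optimal rank obeys the same lower bound. Extra rank can, however, reduce the number of iterations. We give an accelerated method that uses one rank-$k$ decomposition per iteration, admits arbitrary Burer-Monteiro descent steps, converges globally at the rate $O(LR^2/t^2+L\tau^2/(kt))$, and attains the optimal number of products. Matching bounds are also obtained under Hölderian error bounds.

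**Keywords:** oracle complexity, nuclear-norm regularization, Burer-Monteiro decomposition, acceleration, rank identification

## 1 Introduction

We study the convex problem
$$\min_{X\in\mathbb R^{n\times n}}\ F(X):=f(X)+\lambda\|X\|_*,\tag{CVX}$$
where $\lambda>0$ and $f$ is convex with a gradient that is $L$-Lipschitz in the Frobenius norm. At large scale, $\nabla f(X)$ is available only through its products with vectors, and a solution is expected to have a small rank $r$. Practical solvers rely on both features. Proximal methods truncate their singular value decompositions (SVDs), and Burer-Monteiro (BM) methods (Burer and Monteiro, 2003) work on
$$\min_{W,H\in\mathbb R^{n\times k}}\ f(WH^\top)+\tfrac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big).\tag{BM}$$

The BM-Global method of Lee et al. (2024) alternates between the two. Its authors prove an $O(1/t)$ rate, faster rates under an error bound, and finite identification of the optimal rank. These guarantees count outer iterations and do not bound the products spent inside them. The general rate also falls short of the accelerated $O(1/t^2)$. A basic question therefore remains: *how much work does (CVX) require when its solution has low rank?* One might hope for an accelerated method with about $r$ products per iteration, and hence about $r\epsilon^{-1/2}$ products in total.

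In this work, we answer the question for all randomized algorithms. Suppose some solution has rank at most $r$ and Frobenius norm at most $R$, and put
$$\tau:=\sqrt r\,R,\qquad N:=\frac{L\tau^2}{\epsilon}\sqrt{\frac{\lambda\tau}{\epsilon}}.\tag{1}$$
For small $\epsilon$ and polynomially large $n$, Theorem 9 shows that $\Theta(N\log n)$ *products are necessary and sufficient*. The upper bound uses only $\|X^*\|_*\le\tau$. So in the worst case, a low-rank solution is worth no more than the nuclear-norm bound it implies. The hard instances are strongly convex and nondegenerate, and they exist already for $r=1$.

Three further results complete the picture.

- Acceleration is possible if the working rank $k$ is raised. A modified thresholding rule gives the global rate $O(LR^2/t^2+L\tau^2/(kt))$ for every $k\ge1$ (Theorem 3). Up to the word length, the second term is unavoidable even if rank-$k$ SVDs are free (Theorem 11).
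- Under an error bound with exponent $\theta\le1/2$, the optimal number of products scales as $\epsilon^{-(3-5\theta)/2}$ (Corollary 10). At $\theta=1/2$, where outer iterations converge linearly, this is still $\epsilon^{-1/4}$.
- Finding the optimal rank, even within a factor proportional to the condition number, needs $\Omega(N\log n)$ products (Theorem 12).

### 1.1 Related Works

**Methods for (CVX).** Frank-Wolfe methods with the Lanczos algorithm use $\tilde O(\epsilon^{-3/2})$ products (Hazan, 2008; Jaggi and Sulovský, 2010; Jaggi, 2013), so the exponent in our upper bound is known. These methods can be combined with BM steps (Zhang et al., 2012), and sliding reduces their gradient evaluations (Lan and Zhou, 2016). With condition number $\kappa$, Allen-Zhu et al. (2017) need $O(\kappa\log(1/\epsilon))$ SVDs of rank $r$. Garber (2026a) needs $O(r\kappa\log(1/\epsilon))$ rank-two updates under quadratic growth. Garber (2021) justifies truncated SVDs near a nondegenerate solution. Stronger guarantees are available under statistical assumptions (Hariri, 2026; McRae and Zhang, 2026), which we do not make.

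**Lower bounds.** The bounds of Nemirovski and Yudin (1983) count full gradients. The $\Omega(1/\epsilon)$ bounds for linear minimization oracles (Jaggi, 2013; Lan, 2013) use solutions whose rank grows like $1/\epsilon$. Garber (2026b) studies the complexity of methods built on weak proximal oracles. Our bounds are not tied to a class of methods.

The closest result is due to Simchowitz et al. (2018): a top-$r$ eigenspace costs $\Omega(r\log n/\sqrt{\rm gap})$ products. See also Braverman et al. (2020) and Bakshi and Narayanan (2023). That result corresponds to denoising, where $\epsilon$ is of order $LR^2$. The additional factor $LR^2/\epsilon$ at fixed rank is new.

**Techniques.** Lemmas 7 and 8 adapt the likelihood-ratio and determinant strategy of Simchowitz et al. We give full proofs because we need function values, batches, and weak overlaps with singular vectors. Lemma 6 is a finite-size form of a known phase transition (Benaych-Georges and Nadakuditi, 2012), proved with a band reduction like that of Bloemendal and Virág (2016). The hard loss is related to smooth convex interpolation (Taylor et al., 2017). Our algorithm uses a standard accelerated template (Nesterov, 2004; Tseng, 2008) and randomized polynomial filtering (Halko et al., 2011; Musco and Musco, 2015). That partial shrinkage can beat hard truncation was observed by Liu and Barber (2020).

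### 1.2 Organization

Section 2 defines the oracle model, and Section 3 describes the algorithm. Section 4 proves the upper bounds, the lower bounds, and the result on rank identification. Section 5 applies them to existing methods and related formulations, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $[x]_+=\max\{x,0\}$. The orthogonal projector onto a subspace $\mathcal D$ is $\Pi_{\mathcal D}$. A *frame* is a matrix with orthonormal columns. The letter $c$ denotes positive absolute constants that may change between occurrences. The Chebyshev polynomial $T_j$ satisfies $|T_j|\le1$ on $[-1,1]$ and $T_j(\cosh x)=\cosh jx$.

A **query** is a triple $(X,u,v)$, and its answer is
$$f(X),\qquad\nabla f(X)v,\qquad\nabla f(X)^\top u.$$
An algorithm knows the parameters of the problem class. It chooses queries adaptively, with randomness and unlimited computation, and then outputs a matrix. Query points and the output may have any rank. The output is an *$\epsilon$-solution* if its objective value is at most $F^*+\epsilon$, where $F^*=\min F$.

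Let $\mathcal F(r,R)$ be the class of instances of (CVX) having a solution of rank at most $r$ and Frobenius norm at most $R$. The matching bounds concern the regime
$$\epsilon\le10^{-4}\min\{LR^2,\lambda\tau\},\qquad n\ge N^{c_0},\tag{2}$$
where $c_0$ is a sufficiently large absolute constant. We also consider the error bound
$$\zeta\,{\rm dist}(X,\arg\min F)\le(F(X)-F^*)^\theta\quad\text{whenever }F(X)\le F(0),\tag{3}$$
with distance in the Frobenius norm. A solution $X^*$ of rank $\rho$ is *nondegenerate with gap* $\gamma>0$ if $\sigma_{\rho+1}(\nabla f(X^*))\le\lambda-\gamma$.

We use the following standard facts.

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. If $a=b$, the smallest is below $x/\sqrt a$ with probability at most $cx$ (Davidson and Szarek, 2001; Edelman, 1988).
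- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For a uniform $n\times K$ frame with $K<n$ and the Frobenius metric, the bound is $e^{-cnx^2}$ (Meckes, 2019).
- **(F3)** Of two Gaussian processes with equal means, the one whose increments all have larger variances has the larger expected supremum (Adler and Taylor, 2007).
- **(F4)** If $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\|\psi(M)-\psi(M')\|_F\le\|M-M'\|_F$ for symmetric $M,M'$ (Bhatia, 1997).

## 3 Algorithmic framework

### 3.1 Truncated Proximal Step

The proximal map of $\alpha\|\cdot\|_*$ shrinks every singular value of a matrix $B$ by $\alpha$. We keep at most $k$ of them and move the threshold halfway up to the $k$th one.

Fix $\xi\in[0,1]$ and an orthogonal projector $\Pi$ of rank at most $k$. Put
$$s:=\max\Big\{\xi\alpha,\ \frac{\sigma_k(\Pi B)-\alpha}{2}\Big\},\qquad\nu:=\alpha+s,\qquad Z:=U(\Sigma-\nu I)V^\top,\tag{4}$$
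where $U\Sigma V^\top$ is the part of the SVD of $\Pi B$ with singular values above $\nu$. The step is *$\beta$-accurate*, for $\beta\ge1$, if
$$\big[\|(I-UU^\top)B\|-\nu\big]_++\|(I-UU^\top)BV\|\le(2\beta-1)s.\tag{5}$$
If $\Pi$ comes from an exact rank-$k$ SVD, the step is 1-accurate, since $\sigma_k(B)\le\nu+s$. If moreover $\xi=0$ and $\sigma_k(B)\le\alpha$, it is the exact proximal step.

**Lemma 1.** *For a $\beta$-accurate step and any $X$,*
$$\langle B-Z,X-Z\rangle\le\alpha(\|X\|_*-\|Z\|_*)+\mathcal E,$$
*where*
$$\mathcal E\le\beta^2\|X\|_*^2/k+2\beta\xi\alpha\|X\|_*.\tag{6}$$
*If ${\rm rank}(X)\le r\le k/2$ and $d=\|X-Z\|_F$, then also*
$$\mathcal E\le2\beta^2rd^2/k+2\beta\xi\alpha\sqrt r\,d.\tag{7}$$

*Proof.* We have $B-Z=\nu UV^\top+(I-UU^\top)B$, so $\langle B-Z,Z\rangle=\nu\|Z\|_*$. Let $X'=(I-UU^\top)X$, and split it into $X'VV^\top$ and $X'(I-VV^\top)$. By duality, $\langle UV^\top,X\rangle+\|X'(I-VV^\top)\|_*\le\|X\|_*$. Hence (5) gives
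$$\langle B-Z,X\rangle\le\nu\|X\|_*+(2\beta-1)s\|X'\|_*.$$
We may therefore take $\mathcal E=s(\|X\|_*-\|Z\|_*)+(2\beta-1)s\|X'\|_*$.

Either $s=\xi\alpha$, or $Z$ has $k$ singular values that are at least $s$. In the first case, $\mathcal E\le2\beta\xi\alpha\|X\|_*$. In the second, $\mathcal E\le2\beta s\|X\|_*-ks^2$. Maximizing over $s$ proves (6).

If ${\rm rank}(X)\le r$, then $\|X'\|_*\le\sqrt r\,d$, and Mirsky's inequality gives $\|X\|_*-\sum_{i\le r}\sigma_i(Z)\le\sqrt r\,d$. The two cases now give $2\beta\xi\alpha\sqrt r\,d$ and $2\beta s\sqrt r\,d-(k-r)s^2$. This proves (7). ∎

Accurate steps can be computed from products alone.

**Lemma 2.** *Let $0<\xi\le1$, $q=\lceil c\,\xi^{-1/2}\log(2n/\xi)\rceil$ with $c$ large, and $p(\sigma)=T_{2q}(\sigma/\alpha)$. Let $\Pi$ project onto the range of $p((BB^\top)^{1/2})\Omega$, where $\Omega$ is $n\times k$ standard Gaussian. Then step (4) uses at most $(2q+1)k$ products with $B$ or $B^\top$, and it is 200-accurate with probability at least $1-n^{-10}$.*

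*Proof.* The count holds because $p$ is even. Put
$$M=BB^\top,\quad\tilde M=\Pi M\Pi,\quad y=\max\{\sigma_k(B)-\alpha,\ \xi\alpha/4\},\quad h=\alpha+2y,\quad\delta=\frac{\xi^2}{400\sqrt n}.$$
Note that $\xi h\le6y$. Let $P_+$ and $P_-$ project onto the left singular vectors of $B$ with values above $h$ and below $\alpha+y/2$, respectively.

For $z\ge\xi\alpha/8$,
$$\operatorname{arccosh}(1+2z/\alpha)-\operatorname{arccosh}(1+z/\alpha)\ge\tfrac12\sqrt{z/(\alpha+z)}\ge\sqrt\xi/6.$$
Thus $p(\alpha+2z)\ge\cosh(q\sqrt\xi/3)\,p(\alpha+z)$. Also, $p(\sigma)/\sigma^2$ increases for $\sigma\ge\alpha$.

In an ordered eigenbasis of $M$, write $p(M^{1/2})={\rm diag}(D_1,D_2)$ and $\Omega=(\Omega_1;\Omega_2)$, with $k\times k$ leading blocks. By (F1), $\|\Omega_2\Omega_1^{-1}\|\le n^{O(1)}$ with the stated probability. The range of $\Pi$ is spanned by the columns of $(D_1;D_2\Omega_2\Omega_1^{-1})$. By the choice of $q$,
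$$\|(I-\Pi)p(M^{1/2})P_+\|\le n^{O(1)}p(\alpha+y)\le\delta p(h),$$
and therefore
$$\|(I-\Pi)MP_+\|\le\delta h^2,\qquad\|(I-\Pi)P_+\|\le\delta.\tag{8}$$

Let $P=I-P_+$. By (8), $\tilde M$ is within $4\delta h^2$ of the block-diagonal matrix $MP_++P\Pi(MP)\Pi P$. The function $\psi(x)=[x-h^2]_+$ maps that matrix to $\psi(M)$. So (F4) yields
$$\|\psi(\tilde M)-\psi(M)\|\le4\sqrt n\,\delta h^2\le y^2.\tag{9}$$
For a unit vector $x$ orthogonal to $U$, it follows that
$$x^\top Mx\le h^2+x^\top\psi(M)x\le\max\{h,\nu\}^2+y^2.$$
The first term of (5) is thus at most $3y$. The second equals $\|(I-\Pi)MU\Sigma^{-1}\|$.

**Case 1.** $y=\sigma_k(B)-\alpha$. The spanning columns above show that $\Pi$ has rank $k$ and
$$\|P_-\Pi\|\le n^{O(1)}p(\alpha+y/2)/p(\alpha+y)\le\delta.$$
Hence $\sigma_k(\Pi B)\ge\alpha+y/4\ge h/8$, and $s\ge y/8$. Splitting $M-\alpha^2I$ along $P_+$, $P_-$ and the rest gives
$$\|(I-\Pi)M\Pi\|\le2\delta h^2+h^2-\alpha^2\le5yh.$$
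The left side of (5) is at most $3y+40y\le344s$.

**Case 2.** $y>\sigma_k(B)-\alpha$. Then $s=4y$ and $\psi(\nu^2)\ge4yh$. Since $PU\psi(\Sigma^2)=P(\psi(\tilde M)-\psi(M))U$, inequality (9) gives $\|PU\|\le y/(4h)$. With (8), this yields $\|(I-\Pi)MU\|\le yh$. The left side of (5) is at most $4y=s$. ∎

### 3.2 The Algorithm

> **Algorithm 1.** Input: $X_0=Z_0$, a rank $k$, a tolerance $\xi$, a weight $A_0\ge0$, and step sizes $a_t>0$ with $La_t^2\le A_{t+1}:=A_t+a_t$. For $t=0,1,\dots$:
>
> 1. Set $\bar X_t=(A_tX_t+a_tZ_t)/A_{t+1}$.
> 2. **(Convex phase)** Obtain $Z_{t+1}$ from (4) with $B=Z_t-a_t\nabla f(\bar X_t)$ and $\alpha=a_t\lambda$.
> 3. **(BM phase)** Take any $X_{t+1}$ with $F(X_{t+1})\le F\big((A_tX_t+a_tZ_{t+1})/A_{t+1}\big)$.

All iterates can be kept in factored form. Any descent method for (BM), started from balanced factors of the average in step 3, meets the condition there. When counting queries, we assume that the BM phase is skipped or costs no more than the convex phase.

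## 4 Analysis

### 4.1 Global Convergence and Worst-case Rates

**Theorem 3.** *Run Algorithm 1 with $X_0=0$, $A_0=0$, $a_t=(t+1)/(2L)$, and $\beta$-accurate steps. For every solution $X^*$ and every $t\ge1$,*
$$F(X_t)-F^*\le\frac{2L\|X^*\|_F^2}{t^2}+\frac{4\beta^2L\|X^*\|_*^2}{kt}+2\beta\xi\lambda\|X^*\|_*.\tag{10}$$

*Proof.* Let $G=\nabla f(\bar X_t)$. Smoothness, convexity and $La_t^2\le A_{t+1}$ give
$$A_{t+1}F(X_{t+1})\le A_tF(X_t)+a_t\big(f(X^*)+\langle G,Z_{t+1}-X^*\rangle+\lambda\|Z_{t+1}\|_*\big)+\tfrac12\|Z_{t+1}-Z_t\|_F^2.$$
Put $d_t=\|Z_t-X^*\|_F$ and $\delta_t=F(X_t)-F^*$. The definition of $B$ gives
$$a_t\langle G,Z_{t+1}-X^*\rangle=\langle B-Z_{t+1},X^*-Z_{t+1}\rangle+\tfrac12\big(d_t^2-d_{t+1}^2-\|Z_{t+1}-Z_t\|_F^2\big).$$
By Lemma 1,
$$A_{t+1}\delta_{t+1}+\tfrac12d_{t+1}^2\le A_t\delta_t+\tfrac12d_t^2+\mathcal E_t.\tag{11}$$
Sum this inequality, apply (6), and divide by $A_t=t(t+1)/(4L)$. ∎

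With exact rank-$k$ SVDs, we may take $\beta=1$ and $\xi=0$. Then (10) passes from the Frank-Wolfe rate at $k=1$ to the accelerated rate at $k\ge rt$, without any spectral gap or warm start.

**Theorem 4.** *Suppose that (3) holds, all solutions have rank at most $r$, and $k\ge16\beta^2r$. Let $F(X_0)\le\min\{F(0),F^*+\Delta\}$ and $R=\Delta^\theta/\zeta$. A restarted form of Algorithm 1, with $\beta$-accurate steps and $\xi=\min\{1,\Delta/(32\beta\lambda\sqrt rR)\}$, finds a $(\Delta/2)$-solution in*
$$O\Big(1+\sqrt{LR^2/\Delta}+\beta^2rLR^2/(k\Delta)\Big)$$
*iterations. In particular, if $\theta=1/2$, $\kappa=L/\zeta^2\ge1$ and $\beta=O(1)$, then $O((\sqrt\kappa+r\kappa/k)\log(\Delta/\epsilon))$ iterations give an $\epsilon$-solution for $\epsilon\le\Delta/2$.*

*Proof.* Let $m=\min\{\lfloor k/(16\beta^2r)\rfloor,\lceil\sqrt{LR^2/\Delta}\rceil\}$ and $H=8R^2/\Delta$. An epoch runs $m$ iterations with $a_t=H/m$ and $A_0=LH^2/m^2$. The next epoch starts from the best iterate.

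Within an epoch, let $X^*$ be the solution nearest to its start, so that $d_0\le R$. Put $d=\max_{t\le m}d_t$ and $\delta'=\min_{t\le m}\delta_t$. By (7), the errors $\mathcal E_t$ have partial sums at most $d^2/8+Rd/2\le d^2/4+R^2/2$. Thus (11) gives
$$A_t\delta_t+\tfrac12d_t^2\le A_0\delta_0+R^2+d^2/4,\qquad0\le t\le m.$$
Let $J=A_0(\delta_0-\delta')+R^2$. The index that attains $d$ shows $d^2/4\le J$. The index $m$ then shows $H\delta'\le2J$.

If $\delta'>\Delta/2$, it follows that $\delta_0-\delta'\ge R^2/A_0=m^2\Delta^2/(64LR^2)$. Hence $1+32LR^2/(\Delta m^2)$ epochs suffice. The last claim follows by halving $\Delta$ repeatedly. ∎

### 4.2 Lower Bounds

The hard loss has a linear term with $K\asymp L\tau^2/\epsilon$ singular directions along which the objective decreases. A quadratic penalty makes all of them nearly useless, but we switch it off along one hidden rank-$r$ combination. The switch stays invisible until a constant fraction of the $K$ directions has been found. A small spectral gap makes each direction expensive to find.

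Assume (2), and set
$$\sigma=\frac R{\sqrt r},\qquad\gamma=\frac{5\epsilon}\tau,\qquad\mu=\frac\gamma{2\sigma}=\frac{5\epsilon}{2R^2},\qquad K=\Big\lfloor\frac{L\tau^2}{2560\epsilon}\Big\rfloor.$$
Then $K\ge3r$, $\mu\le L/2$, and
$$\gamma^2K/L\le\gamma r\sigma/512=5\epsilon/512.\tag{12}$$

For a matrix $C$ and a nonempty compact convex set $\mathcal Y$, define
$$f(X)=\frac\mu2\|X\|_F^2-\langle C,X\rangle+\max_{Y\in\mathcal Y}\Big\{\langle Y,X\rangle-\frac{\|Y\|_F^2}L\Big\}.\tag{13}$$
The maximizer is the projection of $LX/2$ onto $\mathcal Y$, and it is the gradient of the last term. So $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient.

Let $f_0$ and $F_0$ correspond to
$$\mathcal Y_0=\{Y:\|Y\|\le4\gamma,\ \|Y\|_F\le4\gamma\sqrt K\},$$
and let $Y_0(X)$ be the maximizer. Let $\mathcal D(X)$ be the span of the right singular vectors of $Y_0(X)$ with values above $\gamma/4$. This space has dimension at most $256K$ and does not depend on $C$.

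Call $C$ *admissible* if
$$\lambda+\gamma\le\sigma_K(C)\le\sigma_1(C)\le\lambda+3\gamma,\qquad\sigma_{K+1}(C)\le\lambda-\gamma.$$
From now on, $U\Sigma V^\top$ denotes the top-$K$ part of the SVD of $C$. For admissible $C$ and a $K\times\rho$ frame $S$ with $r\le\rho\le K$, put
$$X_S=\sigma USS^\top V^\top,\qquad Y_S=U\big(\Sigma-(\lambda-\gamma)I-\tfrac32\gamma SS^\top\big)V^\top\in\mathcal Y_0.$$
Let $f_S$ and $F_S$ correspond to
$$\mathcal Y_S=\{Y\in\mathcal Y_0:\langle Y-Y_S,\ X_S-2Y_S/L\rangle\le0\}.$$

**Lemma 5.** *Let $C$ be admissible.*

*(i) The unique minimizer of $F_S$ is $X_S$, and it is nondegenerate with gap $\gamma$.*

*(ii) If $\mathcal D\supseteq\mathcal D(X)$ and $\|\Pi_{\mathcal D}VS\|_F^2<\rho/1024$, then $f_S=f_0$ near $X$, and $F_S(X)>F_S^*+\epsilon$.*

*(iii) If $\rho=r$, then $F_S(0)\le F_S^*+2\epsilon$.*

*Proof.* **(i)** By the definition of $\mathcal Y_S$, the projection of $LX_S/2$ onto it is $Y_S$. Hence
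$$-\nabla f_S(X_S)=C-\mu X_S-Y_S=U\big((\lambda-\gamma)I+\gamma SS^\top\big)V^\top+(C-U\Sigma V^\top).$$
This is $\lambda USS^\top V^\top$ plus a matrix of norm at most $\lambda-\gamma$ whose row and column spaces are orthogonal to those of $X_S$. It therefore lies in $\lambda\partial\|X_S\|_*$, which proves (i). Substitution gives
$$F_S^*=-\gamma\rho\sigma/4-\|Y_S\|_F^2/L\le-5\epsilon/4.\tag{14}$$

**(ii)** Let $Y=Y_0(X)$. Splitting its singular values at $\gamma/4$ gives
$$\langle Y,X_S\rangle\le\tfrac14\gamma\rho\sigma+4\gamma\sigma\sqrt\rho\,\|\Pi_{\mathcal D}VS\|_F<\tfrac38\gamma\rho\sigma.$$
Admissibility gives $\langle Y_S,X_S\rangle\ge\gamma\rho\sigma/2$. By (12),
$$\tfrac2L|\langle Y-Y_S,Y_S\rangle|\le64\gamma^2K/L\le\gamma\rho\sigma/8.$$
So $Y$ satisfies the constraint defining $\mathcal Y_S$ strictly. By continuity, the two maxima in (13) agree near $X$.

Now insert $Y^\circ=U(\Sigma-\lambda I)V^\top\in\mathcal Y_0$ into (13). Since $\|C-Y^\circ\|\le\lambda$, we get $F_0\ge-9\gamma^2K/L>-\epsilon/4$ everywhere. Comparison with (14) proves (ii).

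**(iii)** Part (ii) with $X=0$ and $\mathcal D=\{0\}$ gives $F_S(0)=0$. The claim follows from (12) and (14). ∎

It remains to choose $C$ so that $V$ is hard to find. By (2), there is $\eta\in(0,1/10]$ such that
$$\omega:=1+\eta,\qquad g:=\frac{\eta^2}{4\omega}\qquad\text{satisfy}\qquad\frac g{2+2g}=\frac\gamma\lambda.$$
Then $\omega+1/\omega=2+4g$, $\eta\asymp\sqrt{\epsilon/(\lambda\tau)}$, and $K/\eta\asymp N$. Take independent standard Gaussian matrices $\Xi\in\mathbb R^{n\times n}$ and $G_1,G_2\in\mathbb R^{n\times K}$, and let
$$\hat C=\frac\Xi{\sqrt n}+\frac\omega nG_1G_2^\top,\qquad C=\frac\lambda{2+2g}\hat C.$$
Put $\ell=\lceil c_1\eta^{-1}\log(1/\eta)\rceil$ for a large absolute constant $c_1$. The constant $c_0$ in (2) is chosen after $c_1$. Each fixed power of $K\ell/\eta$ below is then at most as small a power of $n$ as we need.

**Lemma 6.** *With probability at least $0.99$,*
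$$\|G_1\|^2,\|G_2\|^2\le\omega n,\qquad\|\Xi\|\le(2+g)\sqrt n,\qquad2+3g\le\sigma_K(\hat C)\le\sigma_1(\hat C)\le2+5g.$$
*On this event, $C$ is admissible.*

*Proof.* We apply (F1) and (F2) with $x=n^{1/4}$, so the total failure probability is $O(\ell e^{-\sqrt n/2})$. The first two claims follow from (F1), and they give $\sigma_{K+1}(\hat C)\le2+g$. Let $P_0,Q_0$ be the polar frames of $G_1,G_2$. Up to an error $O(n^{-1/4})$, we may replace $\hat C$ by $C'=\Xi/\sqrt n+\omega P_0Q_0^\top$. Condition on $P_0,Q_0$.

For the upper bound, let $h_1,h_2\sim\mathcal N(0,I/n)$ be independent. Unit vectors satisfy $\|xy^\top-x'y'^\top\|_F^2\le\|x-x'\|^2+\|y-y'\|^2$. So (F3) gives
$$\mathbb E\|C'\|\le\mathbb E\max_{\|x\|=\|y\|=1}\{h_1^\top x+h_2^\top y+\omega x^\top P_0Q_0^\top y\}.$$
Bound the last term by $\frac\omega2(\|P_0^\top x\|^2+\|Q_0^\top y\|^2)$. Completing a square gives
$$h_1^\top x+\tfrac\omega2\|P_0^\top x\|^2\le\tfrac\omega2+\tfrac1{2\omega}\|h_1\|^2+\|P_0^\top h_1\|,$$
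and likewise for $y$. Thus $\mathbb E\|C'\|\le2+4g+2\sqrt{K/n}$, and (F2) finishes the upper bound.

For the lower bound, reveal $\Xi Q_j$ and $\Xi^\top P_j$ successively for $j=0,\dots,\ell$. Let $P_{j+1}$ be the polar frame of the part of $\Xi Q_j$ orthogonal to $P_0,\dots,P_j$. Define $Q_{j+1}$ in the same way from $\Xi^\top P_j$.

At stage $j$, the compression of $\Xi$ to the complements of the earlier frames is still standard Gaussian. By (F1), $P_i^\top\Xi Q_j/\sqrt n$ is $O(n^{-1/4})$ if $i=j$ and $I+O(n^{-1/4})$ if $|i-j|=1$. It is zero otherwise.

So $C'$ has a compression within $O(n^{-1/4})$ of $J\otimes I_K$, where $J$ has entries $J_{00}=\omega$, $J_{j,j\pm1}=1$, and zeros elsewhere. The vector $(\omega^{-j})_{j=0}^\ell$ shows that
$$\lambda_{\max}(J)\ge\omega+1/\omega-\omega^{-2\ell}\ge2+7g/2.$$
The claim on $\sigma_K$ follows. ∎

A *probing scheme* is a deterministic adaptive procedure. In round $t$, it chooses a matrix $X_t$ and subspaces $\mathcal A_t\supseteq\mathcal A_{t-1}$ and $\mathcal B_t\supseteq\mathcal B_{t-1}$, starting from $\mathcal A_0=\mathcal B_0=\{0\}$. It then learns $\Pi_{\mathcal A_t}C$, $C\Pi_{\mathcal B_t}$ and $\langle C,X_t\rangle$. A query to $f_0$ is one round that enlarges each subspace by at most one dimension. We measure progress by
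$$\Gamma_t=G_1^\top\Pi_{\mathcal A_t}G_1+G_2^\top\Pi_{\mathcal B_t}G_2.$$

**Lemma 7.** *Suppose the number of rounds and the dimensions of the subspaces are at most $D=n^{1/10}$. With probability at least $0.98$, the event of Lemma 6 holds and, for all $t$,*
$$\Gamma_{t+1}+n^{1/4}I\preceq(1+7\eta)(\Gamma_t+n^{1/4}I).\tag{15}$$

*Proof.* Fix a unit vector $z\in\mathbb R^K$. Put $u=G_1z$, $v=G_2z$ and $\Phi_t=z^\top\Gamma_tz$. Condition on $G_1(I-zz^\top)$ and $G_2(I-zz^\top)$, which are independent of $(u,v)$. In effect, the scheme now probes $\Xi+E$, where $E=\omega uv^\top/\sqrt n$.

Define the matrix subspaces
$$\mathcal M_t=\{A:(I-\Pi_{\mathcal A_t})A(I-\Pi_{\mathcal B_t})=0\},\qquad\mathcal L_t=\mathcal M_t+{\rm span}\{X_1,\dots,X_t\}.$$
Round $t$ reveals exactly the projection of $\Xi+E$ onto $\mathcal L_t\cap\mathcal L_{t-1}^\perp$. Split this space into its intersection with $\mathcal M_t$ and an orthogonal remainder, which has dimension at most $t$. Let $y_t,y_t'$ be the coordinates of $\Xi+E$ in orthonormal bases of the two parts, and let $m_t,m_t'$ be those of $E$. Given $(u,v)$ and the past, $(y_t,y_t')$ is Gaussian with mean $(m_t,m_t')$ and identity covariance.

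Consider a reference law with the same distribution of $(u,v)$, under which $y_t\sim\mathcal N(0,I)$ and $y_t'\sim\mathcal N(0,n^2I)$ regardless of $(u,v)$. Let $\Lambda_t$ be the log-likelihood ratio of the true law to the reference law after $t$ rounds. On the event of Lemma 6, we have $\|\Xi+E\|_F\le4n$, and so
$$\Lambda_t\le\sum_{j\le t}\Big(\langle m_j,y_j-m_j\rangle+\tfrac12\|m_j\|^2\Big)+D^2\log n+8.\tag{16}$$
The vectors $m_j$ with $j\le t$ come from mutually orthogonal subspaces of $\mathcal M_t$. On the same event,
$$\sum_{j\le t}\|m_j\|^2\le\|\Pi_{\mathcal A_t}E\|_F^2+\|E\Pi_{\mathcal B_t}\|_F^2\le\omega^3\Phi_t.\tag{17}$$

The subspaces of round $t+1$ are determined by the first $t$ rounds. Under the reference law, $\Phi_{t+1}$ is therefore conditionally chi-squared with at most $2D$ degrees of freedom. Under the true law, this means
$$\mathbb E\exp\big(\tfrac{1-\eta}2\Phi_{t+1}-\Lambda_t\big)\le\eta^{-D}.$$
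We also have $\mathbb E\exp\sum_{j\le t}\big(\eta\langle m_j,y_j-m_j\rangle-\eta^2\|m_j\|^2/2\big)=1$. By Markov's inequality, with probability at least $1-2e^{-x}$,
$$\tfrac{1-\eta}2\Phi_{t+1}\le\Lambda_t+D\log\tfrac1\eta+x,\qquad\sum_{j\le t}\langle m_j,y_j-m_j\rangle\le\frac\eta2\sum_{j\le t}\|m_j\|^2+\frac x\eta.$$

Take $x=K\log(3n)+\log(200D)$. A union bound covers all $t$ and all $z$ in a $(1/n)$-net of the sphere of size at most $(3n)^K$, at a cost of $0.01$. Together with (16) and (17), this gives
$$\Phi_{t+1}\le\frac{\omega^4}{1-\eta}\Phi_t+O(n^{1/5}\log n).$$
Since $\|\Gamma_t\|\le3n$, passing from the net to all unit vectors adds only $O(1)$. Finally, $\omega^4/(1-\eta)\le1+7\eta$, and the additive term is at most $7\eta n^{1/4}$. ∎

The next lemma transfers this control from the planted matrix $G_2$ to the singular vectors $V$.

**Lemma 8.** *Let a deterministic algorithm make $T\le10^{-7}K\eta^{-1}\log n$ queries to $f_0$. Let $\mathcal D$ be the sum of the spaces $\mathcal D(X)$ over its query points and its output. With probability at least $0.98$,*
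$$C\text{ is admissible and }\|\Pi_{\mathcal D}V\|_F^2\le10^{-4}K.\tag{18}$$

*Proof.* Extend the run by $2\ell+1$ rounds that apply $\hat C$ and $\hat C^\top$ alternately, starting from all of $\mathcal D$. The final right subspace $\mathcal B$ then contains $(\hat C^\top\hat C)^j\mathcal D$ for $0\le j\le\ell$. Since $\dim\mathcal D\le256K(T+1)$, Lemma 7 applies. Assume its event.

In each of the first $T$ rounds, $\Gamma_t$ increases by a matrix of rank at most two. By (15), $\det(\Gamma_t+n^{1/4}I)$ then grows by a factor of at most $(1+7\eta)^2$. Hence
$$\det(I+n^{-1/4}\Gamma_T)\le e^{14\eta T}.$$
So at most $56\eta T/\log n\le10^{-5}K$ eigenvalues of $\Gamma_T$ exceed $\sqrt n$.

The extra rounds multiply the bound in (15) by $(1+7\eta)^{2\ell+1}=\eta^{-O(1)}$. Consequently,
$$\Pi_{\mathcal B}G_2/\sqrt n\ \text{ is within }n^{-1/6}\text{ in norm of a matrix of rank at most }10^{-5}K.\tag{19}$$

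Let $p(x)=T_{2\ell}(x/(2+g))$ and $P=p((\hat C^\top\hat C)^{1/2})$. Let $\hat\Sigma$ hold the top $K$ singular values of $\hat C$. By Lemma 6 and the choice of $\ell$, we have $p(\hat\Sigma)\succeq(10^4/g)I$ and $\|P\|\le\eta^{-O(1)}\le n^{1/6}$. On the remaining singular values, $|p|\le1$.

Put $H=V^\top G_2/\sqrt n$. For a unit vector $x$,
$$2+3g\le\|\hat CVx\|\le2+g+2\|H^\top x\|,$$
so $\|H^{-1}\|\le1/g$. We can write $PG_2/\sqrt n=Vp(\hat\Sigma)H+E'$ with $\|E'\|\le2$. Since $P\mathcal D\subseteq\mathcal B$, we obtain
$$\Pi_{\mathcal D}V=\big(\Pi_{\mathcal D}P\,\Pi_{\mathcal B}G_2/\sqrt n-\Pi_{\mathcal D}E'\big)H^{-1}p(\hat\Sigma)^{-1}.$$
By (19), all but $10^{-5}K$ singular values of $\Pi_{\mathcal D}V$ are at most $3\cdot10^{-4}$. None exceeds one, and (18) follows. ∎

We can now prove the main result.

**Theorem 9.** *Assume (2).*

*(i) For any $1\le k\le r\sqrt{LR^2/\epsilon}$, Algorithm 1 finds an $\epsilon$-solution of every instance in $\mathcal F(r,R)$ with $O(L\tau^2/(k\epsilon))$ iterations and $O(N\log n)$ queries, with probability at least $1-n^{-9}$.*

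*(ii) For every randomized algorithm with at most $cN\log n$ queries, there is an instance in $\mathcal F(r,R)$ on which it fails to output an $\epsilon$-solution with probability at least $3/4$. The loss of this instance is $\mu$-strongly convex. Its solution has exactly $r$ nonzero singular values, all equal, and is nondegenerate with gap $\gamma$.*

*Proof.* **(i)** Combine Theorem 3 and Lemma 2 with $\beta=200$ and $\xi=\epsilon/(6\beta\lambda\tau)$. The restriction on $k$ makes $\sqrt{LR^2/\epsilon}\le L\tau^2/(k\epsilon)$. Each iteration uses $O(k\sqrt{\lambda\tau/\epsilon}\log n)$ queries, and there are at most $n$ iterations.

**(ii)** Fix the randomness of the algorithm. Draw $C$ as above and an independent uniform $K\times\rho$ frame $S$, with $\rho=r$. If $C$ is not admissible, substitute any fixed instance with the stated properties.

Run the algorithm on $f_0$. This run does not depend on $S$, and (18) holds with probability at least $0.98$. Given such a $C$,
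$$\mathbb E_S\|\Pi_{\mathcal D}VS\|_F^2=\frac\rho K\|\Pi_{\mathcal D}V\|_F^2\le10^{-4}\rho.$$
By Markov's inequality, with overall probability at least $0.87$, Lemma 5(ii) applies at every query point and at the output.

On this event, induction over the queries shows that the runs on $f_S$ and $f_0$ coincide. The common output is not an $\epsilon$-solution for $F_S$. Averaging over the randomness of the algorithm yields a fixed hard pair $(C,S)$. Lemma 5(i) gives its properties. ∎

**Corollary 10.** *Fix $L,\lambda,r,\zeta,\Delta_0$ and $\theta\in(0,1/2]$. If $\theta=1/2$, assume $L\ge4\cdot10^4\zeta^2$. Consider the instances that satisfy (3) and $F(0)-F^*\le\Delta_0$, and whose solutions have rank at most $r$. Define $N$ with $R=\epsilon^\theta/(2\zeta)$. For all small enough $\epsilon$ and all $n\ge N^{c_0}$, their randomized query complexity is*
$$\Theta\big(r^{5/4}L\lambda^{1/2}\zeta^{-5/2}\,\epsilon^{-(3-5\theta)/2}\log n\big).$$

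*Proof.* The displayed quantity is of order $N\log n$, and (2) holds for small $\epsilon$. On the instance of Theorem 9(ii), Lemma 5(iii) gives $\delta:=F(X)-F^*\le2\epsilon$ whenever $F(X)\le F(0)$. Strong convexity then gives
$$\|X-X_S\|_F\le2R(\delta/2\epsilon)^{1/2}\le\delta^\theta/\zeta.$$
So this instance belongs to the class, and the lower bound follows.

For the upper bound, apply Theorem 4 and Lemma 2 with $k=16\beta^2r$ for $\Delta=\Delta_0,\Delta_0/2,\dots$ while $\Delta>\epsilon$. The stage with parameter $\Delta$ uses
$$O\Big(r\big(1+L\Delta^{2\theta-1}/\zeta^2\big)\big(1+(\lambda\sqrt r\,\Delta^{\theta-1}/\zeta)^{1/2}\big)\log n\Big)$$
queries. The first bracket is largest at $\Delta=\epsilon$. The second brackets sum to a constant times their value at $\epsilon$, plus $O(\log(\Delta_0/\epsilon))$. The latter term is negligible for small $\epsilon$. ∎

The factor $L\tau^2/\epsilon$ remains when linear algebra is free. A *$b$-bit method* names one point per round. It then receives $b$ bits, computed in any way from its own randomness and from the values and full gradients at the points named so far. Its points and its output depend only on these messages and its randomness.

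**Theorem 11.** *Assume (2) and $b\ge n$. The conclusion of Theorem 9(ii) holds for every $b$-bit method with at most $c\,nL\tau^2/(b\epsilon)$ rounds.*

*Proof.* Fix the randomness, and let $T$ be the number of rounds. On $f_0$, there are at most $2^{bT}$ possible spaces $\mathcal D$. Each has dimension at most $256K(T+1)\le10^{-6}n$.

The range of $V$ is uniformly distributed, because the law of $C$ is rotation invariant. For a fixed $\mathcal D$, we thus have $\mathbb E\|\Pi_{\mathcal D}V\|_F\le10^{-3}\sqrt K$. By (F2), this norm exceeds $10^{-2}\sqrt K$ with probability at most $e^{-\Omega(nK)}$. A union bound and Lemma 6 give (18) with probability at least $0.98$. The proof of Theorem 9(ii) now applies unchanged. ∎

A rank-$k$ SVD stored in $w$-bit numbers has $b=O(knw)$. Methods that retain only this much from each gradient need $\Omega(L\tau^2/(kw\epsilon))$ iterations. This matches the second term of (10) up to the factor $w$.

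### 4.3 Rank identification

Lee et al. (2024) show that a nondegenerate optimal rank is identified after finitely many iterations. The next theorem bounds the cost of doing so from below. With $\kappa=L/\mu$, our parameters satisfy $K=\lfloor r\kappa/1024\rfloor$ and $N\asymp r\kappa\sqrt{\lambda/\gamma}$.

**Theorem 12.** *Assume (2). Suppose it is known that $f$ is $\mu$-strongly convex, that the solution is nondegenerate with gap $\gamma$, that its nonzero singular values equal $\sigma$, and that its rank is either $r$ or $K$. Deciding the rank with probability at least $2/3$ requires $\Omega(r\kappa\sqrt{\lambda/\gamma}\,\log n)$ queries.*

*Proof.* The proof of Theorem 9(ii) applies to both $\rho=r$ and $\rho=K$, with the same $f_0$. In either case, an algorithm with at most $cN\log n$ queries runs identically on $f_S$ and $f_0$ with probability at least $0.87$. On $f_0$, one of the two answers has probability at most $1/2$. For the corresponding $\rho$, the algorithm is correct with probability at most $0.5+0.13<2/3$. ∎

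## 5 Applications

### 5.1 Burer-Monteiro and Hybrid Methods

One gradient of (BM) costs $k$ queries, and so does one block power step of width $k$ on $X-a\nabla f(X)$. Theorem 9(ii) thus covers every method assembled from these operations, whatever its rank schedule, initialization, line search or momentum. The widths of its steps must add up to $\Omega(N\log n)$. This includes BM-Global with a gradient-based BM solver, as well as inexact accelerated proximal methods.

Hessian-vector products for (BM), where they exist, do not evade the bound. By Lemma 5(ii), $f_S$ equals $f_0$ near each point visited, and the second derivative of $f_0$ does not involve $C$. Such a product can therefore be simulated with $k$ queries.

### 5.2 Constrained and Semidefinite Problems

Consider minimizing the hard loss over $\|X\|_*\le\tau$. Since $\|X_S\|_*=\tau$ for $\rho=r$, every feasible $X$ satisfies
$$f_S(X)-f_S(X_S)\ge F_S(X)-F_S^*.$$
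Theorems 9(ii) and 11 therefore hold on the nuclear-norm ball, with $\lambda=\|\nabla f(X^*)\|$. In particular, a method that retains one rank-$r$ SVD per iteration needs $\Omega(\kappa/w)$ iterations. The linear dependence on $\kappa$ in Allen-Zhu et al. (2017) cannot be lowered to $\sqrt\kappa$ at that rank.

For the semidefinite form, let $\mathbf X\succeq0$ have order $2n$ and off-diagonal block $X$. Then $f_S(X)+\frac\lambda2{\rm tr}\,\mathbf X\ge F_S(X)$, with equality at the rank-$r$ matrix $\sigma(US;VS)(US;VS)^\top$. A product with the gradient in $\mathbf X$ is one query. The same lower bounds thus hold for trace-regularized problems over the semidefinite cone.

## 6 Conclusions

We have shown that (CVX) in high dimension has query complexity $\Theta(N\log n)$, even when its solution has rank one. Raising the working rank reduces the number of iterations proportionally until the accelerated rate is reached, but it cannot reduce the worst-case number of products.

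These are worst-case results, and they do not conflict with the observed speed of BM methods on structured data. The dimension in (2) is a large power of $N$. Moreover, the hard loss (13) is of Huber type rather than quadratic. Whether least-squares losses with a low-rank solution admit a smaller exponent than $3/2$ remains open.
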